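# A Short Proof of Best-Iterate Convergence Beyond Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anagnostides, Panageas, Farina and Sandholm proved that *optimistic mirror descent (OMD)* with smooth regularizers visits an $\epsilon$-Nash equilibrium within $O(1/\epsilon^2)$ rounds whenever the players' regrets have a nonnegative sum. We give a short, self-contained proof under the same hypotheses, with a slightly better bound. We treat the entire run as one vector and compare the prediction error, the regret and the equilibrium gaps with a single number, the length of the run. The proof needs no RVU bound, no one-step recursion and no passage from an auxiliary iterate to a played one. It yields one inequality, valid in every finite game, which also gives their welfare dichotomy and extends to predictions with memory.

## 1 Introduction

Small regret constrains the average of play, but the strategies themselves may cycle forever [MPP18]. Optimism, which goes back to Popov [Pop80], removes this behavior in two-player zero-sum games. Anagnostides, Panageas, Farina and Sandholm [APFS22] found that a much weaker property than being zero-sum is enough: the players' regrets only need a nonnegative sum. This holds, for example, in constant-sum polymatrix games. Their central convergence result (Theorem 3.4 there, stated in full as Theorem A.12) is that OMD then reaches an $\epsilon$-Nash equilibrium in $O(1/\epsilon^2)$ rounds, even when the players use different regularizers.

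Their proof starts from a refined *regret bounded by variation in utilities* (RVU) inequality, imported from [SALS15]. It splits the negative terms of that inequality, spends one part on the variation of the utilities, and uses the other to find a round with small steps. A further lemma shows that an auxiliary iterate is nearly a best response in that round, and then transfers this to the strategy played. *Can regret be compared with the equilibrium gaps directly?*

### 1.1 Overview of our Contributions

We give such a comparison (Theorem 3.1). OMD alternates between played points $x^{(t)}$ and auxiliary points $z^{(t)}$. Let $M^2$ be the sum of the squared steps of the path
$$z^{(0)},\ x^{(1)},\ z^{(1)},\ \dots,\ x^{(T)},\ z^{(T)}.$$
With $\eta$ the learning rate and $\Omega,K$ constants of the regularizers, the proof consists of three estimates.

1. The prediction errors, scaled by $\eta$, have norm at most $\frac38M$.
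2. The total regret is at most $(\Omega-\frac18M^2)/\eta$.
3. The equilibrium gaps have norm at most $\frac{11}8KM/\eta$.

Eliminating $M$ gives the theorem of [APFS22] at full strength (Theorem 3.2).

The saving comes from taking norms over all players and rounds *before* estimating anything. A delay of one round cannot increase such a norm, so no term has to be carried from one round to the next. The first estimate then serves both of the others.

For completeness we also prove the path-length theorem of [APFS22] for abstract RVU algorithms (Proposition 3.3). Its original proof is already a single summation, which we follow and do not claim to improve. We do not treat their results on potential games or unconstrained games.

### 1.2 Further Related Work

The shortest alternative route we know starts from Popov's argument, in the Bregman form of Semenov [Sem17] as presented by Orabona [Ora26, Lemmas 3–4 and Corollary 1]; see also [CN25]. One separates the error term by Young's inequality and obtains a recursion with three weighted divergences, one of them from the previous round. One then sums, reindexes and collects coefficients. To get a rate for the equilibrium gap, one appends a bound through a residual, as in [DL15, COZ22].

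We keep two ingredients of that route: the optimality conditions of the two updates, and Popov's triangle inequality through $z^{(t-1)}$. The recursion, its Young step and its coefficient bookkeeping disappear, and the residual bound becomes one line. Our contribution is this shorter derivation; the elementary inequalities in it are known.

In particular, the three-term splitting of regret is that of Rakhlin and Sridharan [RS13], and parallels the analysis of mirror-prox [Nem04]. Certifying a played point by its own optimality condition is familiar from work on the tangent residual [COZ22, CZ23]. Norms of whole trajectories are standard in small-gain analyses of first-order methods [HL17, AP22].

Later work identifies nonnegative total regret, over all sequences of play, with the Minty condition [AFSZ25]. Weighted versions of the condition are studied in [ZDW25, ZAS25].

## 2 Preliminaries

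**Conventions.** Each player $i\in[n]$, where $n\ge2$, has a nonempty compact convex set $\mathcal X_i$ in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. For finite arrays of vectors we put
$$\|v\|^2=\sum_k\|v_k\|^2,\qquad \|w\|_*^2=\sum_k\|w_k\|_*^2,\qquad \langle w,v\rangle=\sum_k\langle w_k,v_k\rangle .$$
These define norms, and $\langle w,v\rangle\le\|w\|_*\|v\|$ by Cauchy–Schwarz.

**Games.** At a profile $x$, player $i$ receives $U_i(x)=\langle u_i(x),x_i\rangle$, where the *utility vector* $u_i(x)$ depends only on the other players' strategies. The *gap* of player $i$ is
$$\operatorname{gap}_i(x)=\max_{q\in\mathcal X_i}\langle u_i(x),q-x_i\rangle\ge0 .$$
A profile is an *$\epsilon$-Nash equilibrium* if every gap is at most $\epsilon$. The game is *$L$-Lipschitz* if $\|u(x)-u(y)\|_*\le L\|x-y\|$ for all profiles $x,y$. In a *normal-form game*, each $\mathcal X_i$ is a simplex and $U_i$ is the expectation of a payoff in $[-1,1]$.

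**Regret.** Given profiles $x^{(0)},x^{(1)},\dots$, write $u^{(t)}=u(x^{(t)})$ and
$$\operatorname{Reg}_i^T=\max_{p\in\mathcal X_i}\sum_{t=1}^T\langle u_i^{(t)},p-x_i^{(t)}\rangle,\qquad \operatorname{Reg}^T=\sum_{i=1}^n\operatorname{Reg}_i^T .$$

**Optimistic Dynamics.** Player $i$ has a differentiable regularizer $\mathcal R_i$ on $\mathcal X_i$, with divergence $D_i(a,b)=\mathcal R_i(a)-\mathcal R_i(b)-\langle\nabla\mathcal R_i(b),a-b\rangle$. It is *$1$-strongly convex* and *$G_i$-smooth*:
$$D_i(a,b)\ge\tfrac12\|a-b\|^2,\qquad \|\nabla\mathcal R_i(a)-\nabla\mathcal R_i(b)\|_*\le G_i\|a-b\| .$$
Define
$$\Omega=\sum_{i}\sup_{a,b\in\mathcal X_i}D_i(a,b),\qquad K=\max_i\,G_i\operatorname{diam}(\mathcal X_i).$$
Note that $\operatorname{diam}(\mathcal X_i)\le K$. Indeed, $\|a-b\|^2\le D_i(a,b)+D_i(b,a)\le G_i\|a-b\|^2$, so $G_i\ge1$ unless $\mathcal X_i$ is a point.

Starting from any $x^{(0)}=z^{(0)}$, with learning rate $\eta>0$, OMD computes for $t\ge1$
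$$
\begin{aligned}
x_i^{(t)}&=\arg\max_{y\in\mathcal X_i}\big\{\eta\langle u_i^{(t-1)},y\rangle-D_i(y,z_i^{(t-1)})\big\},\\
z_i^{(t)}&=\arg\max_{y\in\mathcal X_i}\big\{\eta\langle u_i^{(t)},y\rangle-D_i(y,z_i^{(t-1)})\big\}.
\end{aligned}\tag{OMD}
$$
We use one fact about these updates. If $y$ maximizes $\eta\langle w,\cdot\rangle-D_i(\cdot,b)$ over $\mathcal X_i$, then for all $q\in\mathcal X_i$,
$$\eta\langle w,q-y\rangle\le\langle\nabla\mathcal R_i(y)-\nabla\mathcal R_i(b),q-y\rangle=D_i(q,b)-D_i(q,y)-D_i(y,b).\tag{1}$$
The inequality is first-order optimality. The equality is the three-point identity [CT93], which follows by expanding the definition of $D_i$.

## 3 Regret and Equilibrium Gaps under Optimistic Learning

Our main inequality assumes nothing about the sign of the regrets. All proofs are in Appendix A.

**Theorem 3.1.** *If all players follow (OMD) in an $L$-Lipschitz game with $\eta L\le\frac14$, then for every $T\ge1$,*
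$$\eta^2\sum_{t=1}^T\sum_{i=1}^n\operatorname{gap}_i(x^{(t)})^2\le16K^2\big(\Omega-\eta\operatorname{Reg}^T\big).\tag{2}$$

### 3.1 Games with Nonnegative Total Regret

When $\operatorname{Reg}^T\ge0$, the right side of (2) is at most $16K^2\Omega$. This gives the theorem we set out to reprove.

**Theorem 3.2** ([APFS22, Theorems 3.4 and A.12]). *Consider a normal-form game, with norms satisfying $\|v\|\ge C\|v\|_1$ and $\|v\|_*\le C_*\|v\|_\infty$ for all $v$, where $C,C_*>0$. Let all players follow (OMD) with $\eta\le\frac{C}{4C_*(n-1)}$. If $\epsilon>0$, $T>8\Omega/\epsilon^2$ and $\operatorname{Reg}^T\ge0$, then some $x^{(t)}$ with $t\in[T]$ is an*
$$\epsilon\Big(C_*+\frac{2K}{\eta}\Big)\text{-Nash equilibrium.}$$
*In fact, it can be chosen to be a $(\sqrt2\,\epsilon K/\eta)$-Nash equilibrium.*

If $\operatorname{Reg}^T\ge0$ for all $T$, then (2) shows that the squared gaps are summable. Hence the gaps tend to zero along the whole sequence, as in [APFS22, Remark A.15].

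The companion result on path lengths does not refer to a particular algorithm.

**Proposition 3.3** ([APFS22, Theorem 3.1]). *In a normal-form game, put $P_i=\sum_{t=1}^T\|x_i^{(t)}-x_i^{(t-1)}\|_1^2$. Suppose that each player satisfies*
$$\operatorname{Reg}_i^T\le\alpha_i+\beta_i\sum_{t=1}^T\|u_i^{(t)}-u_i^{(t-1)}\|_\infty^2-\gamma_iP_i$$
*with positive parameters such that $\gamma_i\ge2(n-1)\sum_{j\ne i}\beta_j$. If $\operatorname{Reg}^T\ge0$, then $\sum_i\gamma_iP_i\le2\sum_i\alpha_i$.*

### 3.2 Implications

**Bilinear Saddle-Point Problems.** The problem $\min_x\max_y x^\top Ay$ over compact convex sets is an $\|A\|_2$-Lipschitz game in the Euclidean norm. Its total regret is $T$ times the duality gap of the average strategies, so it is nonnegative. Theorem 3.1 therefore applies directly when $\eta\|A\|_2\le\frac14$.

**Advanced Predictions.** The prediction enters the proof only through the norm of its error. Predictions with memory thus cost one more triangle inequality.

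**Proposition 3.4** (Abridged; full version in Proposition A.2). *Inequality (2) persists for $H$-step averaged predictions if $\eta L\le\frac1{2(H+1)}$, and for $\delta$-discounted predictions if $\eta L\le\frac{1-\delta}4$.*

### 3.3 Social Welfare

Read in the other direction, (2) says that persistent gaps force the total regret to be negative. This recovers [APFS22, Theorem 3.8].

**Corollary 3.5** (Abridged; full version in Corollary A.3). *In a smooth game, within $O(1/\gamma^2)$ rounds, either OMD visits an $O(\gamma)$-Nash equilibrium or its average welfare exceeds the smoothness guarantee by a positive multiple of $\gamma^2$.*

## A Proofs from Section 3

### A.1 The Main Theorem

**Proof of Theorem 3.1.** Let $\mathbf x,\mathbf z,\mathbf u$ be the arrays $(x_i^{(t)}),(z_i^{(t)}),(u_i^{(t)})$, indexed by $i\in[n]$ and $t\in[T]$. A superscript minus replaces $t$ by $t-1$, and $D$ denotes the sum of the divergences over all entries. Put
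$$M^2=\|\mathbf x-\mathbf z^-\|^2+\|\mathbf z-\mathbf x\|^2,\qquad \mathbf e=\eta(\mathbf u-\mathbf u^-).$$

*Step 1: the error.* Since $z^{(0)}=x^{(0)}$, we have $\|\mathbf z^--\mathbf x^-\|\le\|\mathbf z-\mathbf x\|$. As $\eta L\le\frac14$,
$$\|\mathbf e\|_*\le\tfrac14\|\mathbf x-\mathbf x^-\|\le\tfrac14\big(\|\mathbf x-\mathbf z^-\|+\|\mathbf z-\mathbf x\|\big)\le\tfrac{\sqrt2}4M\le\tfrac38M.\tag{3}$$

*Step 2: the regret.* Let $\mathbf p$ repeat each player's best fixed strategy in every round. Applying (1) to the two updates,
$$
\begin{aligned}
\eta\operatorname{Reg}^T&=\eta\langle\mathbf u,\mathbf p-\mathbf z\rangle+\eta\langle\mathbf u^-,\mathbf z-\mathbf x\rangle+\langle\mathbf e,\mathbf z-\mathbf x\rangle\\
&\le\big[D(\mathbf p,\mathbf z^-)-D(\mathbf p,\mathbf z)-D(\mathbf z,\mathbf z^-)\big]+\big[D(\mathbf z,\mathbf z^-)-D(\mathbf z,\mathbf x)-D(\mathbf x,\mathbf z^-)\big]+\|\mathbf e\|_*M\\
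&\le\Omega-\tfrac12M^2+\tfrac38M^2=\Omega-\tfrac18M^2 .
\end{aligned}\tag{4}
$$
In the last line, $D(\mathbf p,\mathbf z^-)-D(\mathbf p,\mathbf z)$ telescopes to at most $\Omega$, strong convexity gives $D(\mathbf z,\mathbf x)+D(\mathbf x,\mathbf z^-)\ge\frac12M^2$, and (3) bounds the error.

*Step 3: the gaps.* Write $\eta u_i^{(t)}=\eta u_i^{(t-1)}+e_i^{(t)}$. The inequality in (1) for $x_i^{(t)}$, with $q$ a best response, and smoothness give
$$\eta\operatorname{gap}_i(x^{(t)})\le\big(G_i\|x_i^{(t)}-z_i^{(t-1)}\|+\|e_i^{(t)}\|_*\big)\operatorname{diam}(\mathcal X_i).$$
Take Euclidean norms over $(i,t)$. By the triangle inequality and (3),
$$\eta\Big(\sum_{i,t}\operatorname{gap}_i(x^{(t)})^2\Big)^{1/2}\le K\big(\|\mathbf x-\mathbf z^-\|+\|\mathbf e\|_*\big)\le\tfrac{11}8KM\le\sqrt2\,KM.\tag{5}$$
Squaring (5) and inserting $M^2\le8(\Omega-\eta\operatorname{Reg}^T)$ from (4) proves (2). ∎

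To specialize to normal-form games we need only their standard Lipschitz bound.

**Fact A.1.** *In a normal-form game, $\|u_i(x)-u_i(y)\|_\infty^2\le(n-1)\sum_{j\ne i}\|x_j-y_j\|_1^2$.*

*Proof.* Each coordinate of $u_i$ is linear in $x_j$, with coefficients in $[-1,1]$. Replacing $x_j$ by $y_j$ therefore changes it by at most $\|x_j-y_j\|_1$. Replace the $n-1$ opponents' strategies one at a time and apply Cauchy–Schwarz. ∎

**Proof of Theorem 3.2.** Summing Fact A.1 over $i$ shows that the game is $L$-Lipschitz with $L=(n-1)C_*/C$. Thus the assumption on $\eta$ is exactly $\eta L\le\frac14$. By (2), some $t\in[T]$ satisfies
$$\max_i\operatorname{gap}_i(x^{(t)})^2\le\frac{16K^2\Omega}{\eta^2T}\le\frac{2\epsilon^2K^2}{\eta^2}.\qquad∎$$

### A.2 The Remaining Statements

**Proof of Proposition 3.3.** Sum the assumed bounds and use Fact A.1:
$$0\le\operatorname{Reg}^T\le\sum_i\alpha_i-\sum_i\Big(\gamma_i-(n-1)\sum_{j\ne i}\beta_j\Big)P_i\le\sum_i\alpha_i-\frac12\sum_i\gamma_iP_i.\qquad∎$$

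**Proposition A.2** (Full version of Proposition 3.4). *Set $u^{(t)}=u^{(0)}$ for $t<0$. In the first update of (OMD), let each player replace $u_i^{(t-1)}$ by one of the following predictions:*

- *$m_i^{(t)}=\frac1H\sum_{k=1}^Hu_i^{(t-k)}$, in which case put $h_i=\frac{H+1}2$;*
- *$m_i^{(t)}=\sum_{k=1}^t\delta^ku_i^{(t-k)}\big/\sum_{k=1}^t\delta^k$ with $0<\delta<1$, in which case put $h_i=\frac1{1-\delta}$.*

*The choice and its parameter may depend on the player. If the game is $L$-Lipschitz and $\eta L\max_ih_i\le\frac14$, then (2) holds.*

*Proof.* Fix $i$ and write $d^{(t)}=u_i^{(t)}-u_i^{(t-1)}$, which vanishes for $t\le0$. Then $u_i^{(t)}-m_i^{(t)}=\sum_{j\ge0}w_{t,j}\,d^{(t-j)}$, where $w_{t,j}$ is the total weight that $m_i^{(t)}$ puts on lags $k>j$. In the first case $w_{t,j}=\max\{0,1-j/H\}$, and in the second $0\le w_{t,j}\le\delta^j$. In both cases $\sum_j\sup_tw_{t,j}\le h_i$.

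Delaying $d$ does not increase its norm over $t\in[T]$. The triangle inequality therefore gives $\|\mathbf u-\mathbf m\|_*\le(\max_ih_i)\|\mathbf u-\mathbf u^-\|_*$, so (3) holds for $\mathbf e=\eta(\mathbf u-\mathbf m)$. Steps 2 and 3 apply with $\mathbf m$ in place of $\mathbf u^-$. ∎

For the last statement, let $\mathrm{SW}=\sum_iU_i$ and let $\mathrm{OPT}$ be its maximum. A normal-form game is *$(\lambda,\mu)$-smooth* [Rou15], with $\mu>-1$, if $\sum_iU_i(a_i^*,a_{-i})\ge\lambda\,\mathrm{SW}(a^*)-\mu\,\mathrm{SW}(a)$ for all pure profiles $a,a^*$.

**Corollary A.3** (Full version of Corollary 3.5). *Take the norms and dynamics of Theorem 3.2 in a $(\lambda,\mu)$-smooth game, with no assumption on the regrets. If $\gamma>0$ and $T\ge16\Omega/\gamma^2$, then either some $x^{(t)}$ with $t\in[T]$ is a $(2\gamma K/\eta)$-Nash equilibrium, or*
$$\frac1T\sum_{t=1}^T\mathrm{SW}(x^{(t)})\ge\frac{\lambda}{1+\mu}\mathrm{OPT}+\frac{3\gamma^2}{16\eta(1+\mu)} .$$

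*Proof.* If the first alternative fails, then $K>0$ and (2) gives $\gamma^2T/4\le\Omega-\eta\operatorname{Reg}^T$. Hence $\operatorname{Reg}^T\le-3\gamma^2T/(16\eta)$.

On the other hand, compare each player with their action in an optimal pure profile $a^*$. Taking expectations in the smoothness inequality gives $\operatorname{Reg}^T\ge\lambda T\,\mathrm{OPT}-(1+\mu)\sum_t\mathrm{SW}(x^{(t)})$. Combining the two bounds proves the claim. ∎
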